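# Revisiting Nearest Rounding: A Tight Error Floor for All Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) can stall when its weight updates are rounded to the nearest floating-point number. Zamirai, Zhang, Aberger and De Sa expressed this as a lower bound on the distance to the optimum. Their bound assumes a fixed learning rate of at most $1/L$, vanishes at $1/L$, and is proportional to the smallest coordinate of the optimum. We ask: *how much error remains when the learning rates are completely unrestricted?* For smooth convex interpolating losses with condition number $\kappa$ and machine epsilon $\epsilon$, we show that the worst-case relative error is $\Theta(\min\{1,\kappa\epsilon\})$. The lower bound holds for all real learning-rate sequences at once, including those chosen after all samples have been seen. With stochastic rounding the corresponding error is $\Theta(\sqrt\kappa\,\epsilon)$. We also correct the earlier bound, which fails for learning rates between $1/(2L)$ and $1/L$.

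## 1 Introduction

Training without a high-precision copy of the weights saves memory, but every update must then be rounded. Zamirai et al. [1] identified nearest rounding of these updates as the accuracy bottleneck of BFloat16 training. Their main theorem concerns interpolating losses with $L$-Lipschitz sample gradients and a fixed learning rate $\alpha\le 1/L$. It states that

$$
\|w_t-w^*\|\ \ge\ \min\Big\{\frac{\epsilon(1-\alpha L)}{\alpha L+\epsilon}\,\min_j|w_j^*|,\ \|w_0-w^*\|\Big\}. \tag{1}
$$

They conclude that tuning the learning rate cannot remove the degradation.

That conclusion goes beyond (1). The bound comes from updates that are too small to change a weight, and any nonzero update becomes visible when the learning rate is large enough. Large rates deserve attention, since occasional long steps can accelerate gradient descent [2]. Moreover, at a rate such as $1/(4L)$, the floor in (1) is only a few grid spacings of the smallest weight.

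We prove a lower bound with no restriction on the learning rates. They may be large, negative, adaptive, or chosen in hindsight with knowledge of $w^*$. For $\kappa\epsilon\le1$ the floor has order $\kappa\epsilon\|w^*\|$. This exceeds the floor in (1) at rate $1/(4L)$ by a factor of order $\kappa\|w^*\|/\min_j|w_j^*|\ge\kappa\sqrt d$, and it is optimal. Whereas (1) is stated for every loss, our bound is a worst-case statement. Section 2 shows that this change is necessary.

The contributions and outline are as follows.

- In Section 2, we give a counterexample to (1) and a corrected bound for every loss and every schedule of sufficiently small rates.
- In Section 3.1, we determine the worst-case floor of nearest rounding under unrestricted learning rates, up to an absolute constant. We also show that it can persist for a time exponential in the dimension.
- In Section 3.2, we show that stochastic rounding lowers the dependence on the condition number from $\kappa$ to exactly $\sqrt\kappa$.

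All proofs are in Appendix A.

## 2 Preliminary

**Floating-point numbers.** Let $\mathbb F$ be the binary floating-point numbers with $b\ge5$ significand bits, and let $\epsilon=2^{-b}$. BFloat16 has $b=8$. As in [1], the exponent is unbounded. The grid spacing on $[2^k,2^{k+1}]$ is $2\epsilon\,2^k$, so the neighbors of a nonzero $w\in\mathbb F$ are at distance at least $\epsilon|w|$.

**Nearest rounding.** Let $Q:\mathbb R\to\mathbb F$ be any fixed function that returns a nearest element of $\mathbb F$. It acts on vectors coordinatewise and satisfies

$$
|Q(z)-z|\le\epsilon|z|,\qquad |Q(w+g)-w|\le2|g|\quad\text{for }w\in\mathbb F. \tag{2}
$$

The second inequality holds because $w$ is itself a candidate for the nearest point.

**Losses and SGD.** Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, and let $\|\cdot\|$ be the Euclidean norm. We use three assumptions, the first two from [1].

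- **A1.** $\nabla f_i(w^*)=0$ for every $i$.
- **A2.** Every $\nabla f_i$ is $L$-Lipschitz.
- **A3.** Every $f_i$ is convex, and $f$ is $(L/\kappa)$-strongly convex.

For $\kappa\ge1$, let $\mathcal C(L,\kappa)$ be the class of problems with $w^*\ne0$ that satisfy A1–A3, for any $n$ and $d$. Requiring A3 strengthens a worst-case lower bound, and it guarantees that SGD with rate $1/L$ converges linearly in exact arithmetic. Starting from $w_0\in\mathbb F^d$, we study

$$
w_{t+1}=Q\big(w_t-\alpha_t\nabla f_{i_t}(w_t)\big), \tag{3}
$$

where the indices $i_t$ are independent and uniform. As in (1), only the weight update is rounded.

**Motivating observations.** Take $f(w)=\frac L2(w-\frac32)^2$ and $w_0=\frac32+2\epsilon$. If $\frac12<\alpha L<1$, then $w_1=w^*$, although the right side of (1) is positive. The proof of (1) omits the rounding in the step that enters the stalling region, and rounding can double that step. The following version is valid and allows varying rates.

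**Proposition 1.** *Assume A1 and A2, and let $|\alpha_t|L\le\eta\le\frac12$ for all $t$. For every sample order and every $t$,*

$$
\|w_t-w^*\|\ \ge\ \min\Big\{\frac{\epsilon(1-2\eta)}{2\eta+\epsilon}\,\min_j|w_j^*|,\ \|w_0-w^*\|\Big\}.
$$

By the example above, no positive floor holds for every loss once rates above $1/(2L)$ are allowed. Nor can a bound for every loss replace $\min_j|w_j^*|$ by $\|w^*\|$. Indeed, for $f=\frac L2\|w-w^*\|^2$, $w^*=(1,0)$, $w_0=(1,1)$ and $\alpha=1/(4L)$, the iterates converge to $w^*$. Removing either limitation therefore requires a worst-case formulation.

The obvious hard problem is the flat quadratic $\frac L{2\kappa}\|w-w^*\|^2$. With rates of order $1/L$, it can stall at relative error of order $\min\{1,\kappa\epsilon\}$. However, one step with $\alpha=\kappa/L$ returns $Q(w^*)$. A bound for all learning rates needs a mechanism other than stalling.

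## 3 No Learning Rate Rescues Nearest Rounding

In Section 3.1 we state the lower bounds and match them with an upper bound. In Section 3.2 we show that a different rounding mode achieves what tuning cannot.

### 3.1 The Error Floor of Nearest Rounding

**Learning rates chosen in hindsight.** Our main result allows the strongest form of tuning.

**Theorem 1.** *Let $L>0$, $\kappa\ge1$, $T\ge1$ and $0<\delta<1$. There is a problem in $\mathcal C(L,\kappa)$ for which the following holds with probability at least $1-\delta$ over $i_0,\dots,i_{T-1}$. Simultaneously for all $(\alpha_0,\dots,\alpha_{T-1})\in\mathbb R^T$, the iterates (3) started at $w_0=0$ satisfy*

$$
\min_{0\le t\le T}\|w_t-w^*\|\ \ge\ \min\Big\{\frac{\kappa\epsilon}{2000},\ \frac1{50}\Big\}\,\|w^*\|.
$$

*If $\kappa\ge1200$, the optimum $w^*$ of this problem is exactly representable.*

In the construction, each sample splits the coordinates into two random groups. On the first group, the update makes weak progress toward $w^*$. On the second, it adds much larger noise with random signs.

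A small learning rate loses the progress to rounding, and a rate large enough to preserve it adds more error than it removes. Alternating the two does not help, because the small steps that would clean up the noise in exact arithmetic are the ones whose progress is rounded away. The proof captures all of this with one bounded potential.

**A prescribed optimum and exponential time.** The dimension in Theorem 1 grows with $T$. If the learning rate cannot depend on future samples, one problem works for exponentially many steps, and its optimum can be prescribed.

For $w_j^*\neq0$, let $h_j=2\epsilon\,2^{\lfloor\log_2|w_j^*|\rfloor}$ be the grid spacing at $w_j^*$. Call such a coordinate *$\rho$-regular* if the open interval of radius $(2\rho+1)h_j$ around $w_j^*$ contains no number $\pm2^k$. An *online rule* chooses $\alpha_t$ using the problem, the indices $i_0,\dots,i_t$, and independent randomness. In particular, it may use $w^*$ and the current sample.

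**Theorem 2.** *Let $\rho\ge3$ be an integer and let $\kappa\ge400\rho$. Let $w^*\in\mathbb R^d$, let $J$ be a nonempty set of $\rho$-regular coordinates, and put*

$$
H^2=\sum_{j\in J}h_j^2,\qquad D=\frac{H^2}{\max_{j\in J}h_j^2}.
$$

*Fix a countable set $\mathcal A\subset\mathbb R$, such as $\mathbb Q$. There is a problem in $\mathcal C(L,\kappa)$ with optimum $w^*$ such that, for every online rule with values in $\mathcal A$ and every $T\ge1$,*

$$
\Pr\Big[\min_{0\le t\le T}\|w_t-w^*\|<\frac{\rho H}5\Big]\ \le\ 6T\exp\Big(-\frac D{400\rho^2}\Big).
$$

*This holds for every $w_0\in\mathbb F^d$ with $|w_{0,j}-w_j^*|\ge\rho h_j$ for all $j\in J$, and in particular for $w_0=0$.*

Since $h_j\ge\epsilon|w_j^*|$, the floor at $\kappa=400\rho$ is at least $\kappa\epsilon\|w_J^*\|/2000$, where $w_J^*$ is the restriction of $w^*$ to $J$. The set $\mathcal A$ serves only to avoid exact rounding ties. Taking $\mathcal A=\mathbb Q$ covers every schedule, line search or norm-clipping rule whose resulting rate is a floating-point number of any length.

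For example, take BFloat16, $d=10^8$, $w^*=(\frac32,\dots,\frac32)$, $\rho=31$ and $\kappa=12400$. Every such rule has relative error above $3\%$ throughout the first $10^{100}$ steps, except with probability below $10^{-12}$.

**Tightness.** A standard perturbation argument gives the matching upper bound. We include stochastic rounding, which independently sends each coordinate to one of its two neighbors in $\mathbb F$ without bias.

**Proposition 2.** *Take a problem in $\mathcal C(L,\kappa)$, let $\alpha_t=1/L$, and put $r_t=(\mathbb E\|w_t-w^*\|^2)^{1/2}$.*

*(a) With nearest rounding and $\kappa\epsilon\le\frac14$, we have $r_t\le e^{-t/(4\kappa)}r_0+4\kappa\epsilon\|w^*\|$.*

*(b) With stochastic rounding and $\kappa\epsilon^2\le\frac14$, we have $r_t\le e^{-t/(4\kappa)}r_0+2\sqrt\kappa\,\epsilon\|w^*\|$.*

Let $w_0=0$ and $T\ge4\kappa\ln(1/\epsilon)$. Combine Theorem 1 (with $\delta\to0$), part (a), and the option of taking all rates equal to zero. This gives

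$$
\min\Big\{\frac{\kappa\epsilon}{2000},\frac1{50}\Big\}\ \le\ \sup_{\mathcal C(L,\kappa)}\ \mathbb E\Big[\inf_{\alpha\in\mathbb R^T}\frac{\|w_T-w^*\|}{\|w^*\|}\Big]\ \le\ \min\{5\kappa\epsilon,1\}. \tag{4}
$$

Thus, in the worst case, perfect hindsight improves on a constant learning rate by at most an absolute factor.

### 3.2 Lowering the Floor with Stochastic Rounding

Proposition 2(b) shows that the linear dependence on $\kappa$ is due to nearest rounding. The remaining factor $\sqrt\kappa$ cannot be tuned away.

**Proposition 3.** *Let $2\le\kappa\le\epsilon^{-2}$. There is a problem in $\mathcal C(L,\kappa)$ with $n=1$ and $d=2$ such that, from $w_0=0$, with either rounding mode and any real learning rates,*

$$
\|w_t-w^*\|\ge\tfrac18\sqrt\kappa\,\epsilon\,\|w^*\|\qquad\text{for all }t.
$$

For $2\le\kappa\le1/(4\epsilon^2)$, the best worst-case relative error of stochastic rounding therefore lies between $\sqrt\kappa\,\epsilon/8$ and $3\sqrt\kappa\,\epsilon$. At $\kappa=1/\epsilon$, nearest rounding has constant relative error under every tuning, while stochastic rounding with rate $1/L$ reaches $O(\sqrt\epsilon)$. We have not optimized the constants, and they separate the two modes numerically only in formats wider than BFloat16.

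## 4 Related Work

The closest result is Theorem 1 of Zamirai et al. [1], and Proposition 1 is a repair of their argument. Stalling of rounded gradient updates was known much earlier in adaptive filtering [3] and was observed in neural networks by Gupta et al. [4]. Xia et al. [5] give stagnation conditions for floating-point gradient descent with a fixed step. These works concern updates below the rounding threshold. To our knowledge, Theorem 1 is the first tight lower bound for nearest-rounded SGD with unrestricted learning rates.

Dereziński et al. [6] bound the limiting relative error of randomized Kaczmarz by $\tilde\kappa^2\epsilon$, up to a polynomial in the dimension, and demonstrate instability experimentally. Their squared Demmel condition number $\tilde\kappa^2$ plays the role of our $\kappa$. Proposition 2(a) uses the same error recursion together with the usual SGD contraction [7]. Upper bounds for stochastic rounding appear in [5, 8], and we claim no novelty for Proposition 2.

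There are also lower bounds for unbiased rounding. Nikdan et al. [9] show, in a zero-mean noise model on a quadratic, that annealing the learning rate does not give high accuracy without error compensation. Kim and Park [10] show that fixed-step gradient descent with stochastic rounding on a fixed-point grid can avoid a representable optimum for exponentially many steps. Theorem 2 shares their scheme of a one-step drift estimate, concentration, and a union bound over time. Here the one-step estimate must hold for all learning rates at once. Random coordinate masks in very high dimension are a known device for lower bounds in stochastic convex optimization [11].

## 5 Conclusion

We determined the worst-case accuracy of nearest-rounded SGD on smooth convex interpolating problems. It is $\Theta(\min\{1,\kappa\epsilon\})$ under the best possible choice of learning rates, compared with $\Theta(\sqrt\kappa\,\epsilon)$ for stochastic rounding. This gives a precise form to the claim in [1] that tuning cannot substitute for better rounding.

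Our hard problems have high dimension and exponentially many samples, and we treat batch size one without momentum. We leave open whether the same floor holds for least squares, and whether it can persist forever in a fixed dimension.

## Appendix A Proofs

We first construct the losses and analyze one step. We then prove the two theorems, followed by the three propositions. Sections A.1 and A.2 use $\rho,w^*,J,H,D$ as in Theorem 2. Put

$$
e=w-w^*,\qquad \theta=\frac1{8\sqrt\rho},\qquad p_j=\frac{h_j^2}{H^2}\quad(j\in J).
$$

Then $\sum_jp_j=1$, $p_j\le1/D$ and $\sum_jp_j^2\le1/D$. Sums involving $p_j$ always run over $J$.

### A.1 The Losses

A sample is a vector $\sigma\in\{-1,0,1\}^d$ that vanishes outside $J$. Its coordinates in $J$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. This is uniform sampling from a list of $4^{|J|}$ vectors with repetitions.

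Let $P_\sigma$ be the coordinate projection onto $\{j:\sigma_j=0\}$. Let $\xi_\sigma$ have entries $\sigma_jh_j/H$ on $J$ and zero elsewhere. Let $\Pi$ be the Euclidean projection onto the cone

$$
K=\{(u,y)\in\mathbb R\times\mathbb R^d:\ \|y\|\le\theta u\}.
$$

For $\lambda\in[0.9L,L]$, define

$$
f_\sigma(w)=\lambda\,\phi\big(\langle\xi_\sigma,e\rangle,\ P_\sigma e\big),\qquad \phi(z)=\tfrac12\|\Pi z\|^2. \tag{5}
$$

By Moreau's decomposition [12], $\phi$ is half the squared distance to the polar cone. It is convex, and its gradient is the $1$-Lipschitz map $\Pi$.

By rotational symmetry, $\Pi(u,y)=(A,\zeta y)$ for scalars $A,\zeta\ge0$. Hence there are $A=A(w,\sigma)$ and $\zeta=\zeta(w,\sigma)$, independent of $\lambda$, such that

$$
\nabla f_\sigma(w)=\lambda\big(A\,\xi_\sigma+\zeta P_\sigma e\big),\qquad \zeta\|P_\sigma e\|\le\theta A. \tag{6}
$$

**Lemma 1.** *If $D\ge700\rho^2$ and $\kappa\ge400\rho$, the losses (5) form a problem in $\mathcal C(L,\kappa)$.*

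*Proof.* The vector $\xi_\sigma$ has norm at most $1$ and is orthogonal to the range of $P_\sigma$. So the linear map inside (5) has norm at most $1$. This gives A1, A2 and convexity of each $f_\sigma$. It remains to prove strong convexity of $f=\mathbb Ef_\sigma$.

If $|u|<\theta\|y\|$, then $(u,y)$ lies in neither $K$ nor its polar. It projects onto the ray through $(1,\theta y/\|y\|)$, so $\phi(u,y)=(u+\theta\|y\|)^2/(2(1+\theta^2))$. In this region,

$$
\frac{\phi(u,y)+\phi(-u,y)}2=\frac{u^2+\theta^2\|y\|^2}{2(1+\theta^2)}. \tag{7}
$$

Fix $w\ne w^*$ and let $S=\{\sigma:|\langle\xi_\sigma,e\rangle|<\theta\|P_\sigma e\|\}$. This set is closed under negation, and its finitely many defining inequalities persist near $w$. Pair $\sigma$ with $-\sigma$ and use (7). Near $w$, the function $f$ is then the sum of a convex function and a quadratic with Hessian at least

$$
\frac{\lambda\theta^2}{1+\theta^2}\,\mathbb E[\mathbf 1_SP_\sigma].
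$$

The matrix $\mathbb E[\mathbf 1_SP_\sigma]$ is diagonal, with entries $\Pr[\sigma\in S,\ \sigma_k=0]$.

Given $\sigma_k=0$, the zeros of $\sigma$ in $J\setminus\{k\}$ form a uniformly random subset. Either this subset or its complement carries at least half of the squared norm of $e$ on $J\setminus\{k\}$. Therefore

$$
\Pr\big[\sigma_k=0,\ \|P_\sigma e\|^2\ge\tfrac12\|e\|^2\big]\ge\tfrac14.
$$

Also $\mathbb E\langle\xi_\sigma,e\rangle^2=\frac12\sum_jp_je_j^2\le\|e\|^2/(2D)$. Markov's inequality gives

$$
\Pr\big[\langle\xi_\sigma,e\rangle^2\ge\tfrac12\theta^2\|e\|^2\big]\le\frac{64\rho}D<\frac1{20}.
$$

So every diagonal entry is at least $\frac15$. Near $w$, the function $f$ is therefore strongly convex with modulus

$$
\frac\lambda{5(64\rho+1)}\ge\frac L{400\rho}\ge\frac L\kappa.
$$

Along any line, the derivative of $f-\frac L{2\kappa}\|\cdot\|^2$ is continuous, and it is locally nondecreasing except possibly at $w^*$. It is thus nondecreasing, which proves A3. ∎

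### A.2 One Step with an Arbitrary Learning Rate

For $j\in J$, measure the error in grid spacings by $x_j=e_j/h_j$. Define

$$
v(x)=\begin{cases}\cos^2\big(\frac{\pi x}{2\rho}\big),&|x|\le\rho,\\[2pt]0,&|x|>\rho,\end{cases}\qquad\qquad V(w)=\sum_jp_j\,v(x_j).
$$

The function $v$ takes values in $[0,1]$, is $\frac\pi{2\rho}$-Lipschitz, and satisfies

$$
1-v(x)\le\Big(\frac{\pi x}{2\rho}\Big)^2. \tag{8}
$$

Consequently,

$$
V(w)\le\tfrac78\quad\Longrightarrow\quad\|w-w^*\|^2\ge H^2\sum_jp_jx_j^2\ge\frac{\rho^2H^2}{2\pi^2}. \tag{9}
$$

We will show that the condition $V\le\frac78$ is preserved. Fix $w$ with $V(w)\le\frac78$, and set $\operatorname{sgn}0=1$. Call $\sigma$ *typical for $w$* if all of the following hold.

- **(T1)** $\sum_jp_j\mathbf 1[\sigma_j=0]\,(1-v(x_j))\ge\frac1{25}$.
- **(T2)** $\sum_jp_j\mathbf 1[\sigma_j=\tau\operatorname{sgn}x_j]\ge\frac18$ for both $\tau=\pm1$.
- **(T3)** $\sum_jp_j\,v(x_j-m\sigma_j)\le\frac78-\frac{m^2}{4\rho^2}$ for all integers $m$ with $1\le|m|\le\rho$.

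**Lemma 2.** *The expectations over $\sigma$ of these sums satisfy (T1), (T2) and (T3) with margins at least $\frac9{400}$, $\frac18$ and $\frac{m^2}{8\rho^2}$, respectively. The probability that $\sigma$ is not typical is at most $6q$, where $q=\exp(-D/(400\rho^2))$.*

*Proof.* The first expectation is $(1-V(w))/2\ge\frac1{16}$. The second is $\frac14$.

For the third, put $s=\sin^2(\frac{\pi m}{2\rho})\in[m^2/\rho^2,1]$. We claim that for every real $x$,

$$
\tfrac12v(x)+\tfrac14\big(v(x+m)+v(x-m)\big)\le(1-s)\,v(x)+\tfrac s2. \tag{10}
$$

Everywhere, $v(x)\le\frac12+\frac12\cos(\pi x/\rho)$, with equality for $|x|\le\rho$. So for $|x|\le\rho$, the cosine addition formula bounds the left side of (10) by

$$
\tfrac12v(x)+\tfrac14+\tfrac14(2v(x)-1)(1-2s),
$$

which equals the right side. For $|x|>\rho$, only the shift toward zero can contribute, and the left side is at most $\frac14v(\rho-|m|)=\frac s4$. This proves (10).

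The third expectation is therefore at most $\frac78-\frac{3s}8\le\frac78-\frac{3m^2}{8\rho^2}$, which gives the stated margin.

Now apply Hoeffding's inequality [13]. If independent variables $Y_j$ each lie in an interval of length $\ell$, then $\sum_jp_jY_j$ deviates from its mean by $\gamma$ or more in a given direction with probability at most $\exp(-2\gamma^2/(\ell^2\sum_jp_j^2))\le\exp(-2D\gamma^2/\ell^2)$.

With $\ell=1$, each of the three inequalities in (T1) and (T2) fails with probability at most $e^{-D/1000}\le q$. For (T3), take $\ell=\pi|m|/\rho$. The failure probability for a given $m$ is at most

$$
\exp\Big(-\frac{Dm^2}{32\pi^2\rho^2}\Big)\le q^{|m|}.
$$

The total is at most $3q+2q/(1-q)$, which is at most $6q$ when $q\le\frac13$. For larger $q$ the claim is trivial. ∎

The next lemma is deterministic, and typicality does not depend on the learning rate.

**Lemma 3.** *Let $w\in\mathbb F^d$ satisfy $V(w)\le\frac78$, and let $\sigma$ be typical for $w$. Let $\alpha$ be any real number such that*

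$$
a:=\frac{\alpha\lambda A(w,\sigma)}H\notin\mathbb Z+\tfrac12.
$$

*Then $w'=Q(w-\alpha\nabla f_\sigma(w))$ satisfies $V(w')\le\frac78$.*

*Proof.* Put $\beta=\alpha\lambda\zeta$. For $j\in J$, let $z_j$ and $x_j'$ be the new error in units of $h_j$, before and after rounding. By (6),

$$
z_j=\begin{cases}x_j-a\sigma_j,&\sigma_j\ne0,\\(1-\beta)x_j,&\sigma_j=0,\end{cases}\qquad\qquad\beta^2\sum_{\sigma_j=0}p_jx_j^2\le\theta^2a^2. \tag{11}
$$

By regularity, the representable values of $x_j$ in $(-2\rho-1,2\rho+1)$ are exactly the points of a translate of $\mathbb Z$ in that interval. If $v(x_j')>0$, then $|x_j'|<\rho$, and the representable neighbors of $x_j'$ are $x_j'\pm1$. Thus

$$
v(x_j')>0\quad\Longrightarrow\quad|z_j-x_j'|\le\tfrac12,\quad\text{and either }x_j'=x_j\text{ or }|x_j'-x_j|\ge1. \tag{12}
$$

*Case I: $|a|>\rho+\frac12$.* If $\sigma_j=-\operatorname{sgn}(a)\operatorname{sgn}(x_j)$, then $|z_j|=|x_j|+|a|>\rho+\frac12$. So $v(x_j')=0$ by (12). These coordinates have total weight at least $\frac18$ by (T2), and hence $V(w')\le\frac78$.

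In the remaining cases $|a|<\rho+\frac12$. Let $m$ be the unique integer nearest to $a$, so that $|m|\le\rho$. We first show that

$$
v(x_j')\le v(x_j-m\sigma_j)\qquad\text{whenever }\sigma_j\ne0. \tag{13}
$$

This is trivial if $v(x_j')=0$. Otherwise (12) gives $|x_j|\le|x_j'|+\frac12+|a|<2\rho+1$. Then $x_j-x_j'$ is an integer within $\frac12$ of $a\sigma_j$, so it equals $m\sigma_j$.

*Case II: $m=0$.* By (T1) and (8),

$$
\sum_{\sigma_j=0}p_jx_j^2\ge\frac{4\rho^2}{25\pi^2}\ge\frac{\rho^2}{64}.
$$

Since $|a|<\frac12$ and $\rho\ge3$, (11) gives

$$
|\beta|\le\frac{4\theta}\rho=\frac1{2\rho^{3/2}}\le\frac1{2\rho+2}.
$$

Suppose $\sigma_j=0$ and $v(x_j')>0$. Then $|z_j|<\rho+\frac12$, so $|x_j|\le|z_j|/(1-|\beta|)<\rho+1$. By (2), $|x_j'-x_j|\le2|\beta x_j|<1$, and (12) forces $x_j'=x_j$. Together with (13), this shows that no term of $V$ increases.

*Case III: $1\le|m|\le\rho$.* Suppose $\sigma_j=0$ and $v(x_j')>v(x_j)$. Then $|x_j'-x_j|\ge1$ by (12). The Lipschitz bound on $v$ and (2) give

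$$
v(x_j')-v(x_j)\le\frac\pi{2\rho}|x_j'-x_j|^2\le\frac{2\pi}\rho\,\beta^2x_j^2.
$$

By (11) and $|a|\le\frac32|m|$, these coordinates increase $V$ by at most

$$
\frac{2\pi\theta^2a^2}\rho=\frac{\pi a^2}{32\rho^2}\le\frac{9\pi}{128}\cdot\frac{m^2}{\rho^2}\le\frac{m^2}{4\rho^2}.
$$

Combining this with (13) and (T3), we obtain

$$
V(w')\le\sum_jp_j\,v(x_j-m\sigma_j)+\frac{m^2}{4\rho^2}\le\frac78.\qquad∎
$$

### A.3 Proof of Theorem 1

If $\kappa<1200$, take $f(w)=\frac L2(w-1-\epsilon)^2$. Every element of $\mathbb F$ has relative error at least $\epsilon/(1+\epsilon)\ge\kappa\epsilon/2000$, which proves the claim.

Now let $\kappa\ge1200$ and put

$$
\rho=\Big\lfloor\min\Big\{\frac\kappa{400},\frac1{10\epsilon}\Big\}\Big\rfloor\ge3.
$$

**The problem.** Use $N=5T$ blocks, each of dimension $d_0\ge700\rho^2$, and let every coordinate of $w^*$ equal $\frac32$. Then $h_j=2\epsilon$, and every coordinate is $\rho$-regular because $2\epsilon(2\rho+1)\le\frac25+\frac1{16}<\frac12$. In each block let $J$ contain all coordinates, so that $p_j=1/d_0$, $D=d_0$ and $H=2\epsilon\sqrt{d_0}$.

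A sample is one vector $\sigma\in\{-1,0,1\}^{d_0}$. Its loss is the sum of (5) over the blocks, with a scale $\lambda_k\in[0.9L,L]$ in block $k$. By Lemma 1, this problem is in $\mathcal C(L,\kappa)$. We choose $d_0$ first and the scales afterwards.

**Typicality for all learning rates at once.** Let $\sigma^0,\dots,\sigma^{T-1}$ be the samples. The words $(\sigma_j^0,\dots,\sigma_j^{T-1})$, for $1\le j\le d_0$, are independent draws from a product law on $\{-1,0,1\}^T$. Let $\Delta$ be the total variation distance between their empirical law and that product law. By the law of large numbers, we can choose $d_0$ so that

$$
\Pr\big[\Delta\le1/(16\rho^2)\big]\ge1-\delta.
$$

Work on this event. Fix any real learning rates, any block, and any time $t<T$ at which the block has $V\le\frac78$. We show that $\sigma^t$ is typical for its state.

By (6) and induction, two coordinates of the block whose words agree in the first $t$ letters have the same value at time $t$. So $x_j=X(\sigma_j^0,\dots,\sigma_j^{t-1})$ for some function $X$, which we extend arbitrarily to words that do not occur.

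Each sum in (T1)–(T3) is the empirical average of $g(x_j,\sigma_j^t)$ for some function $g$ with values in $[0,1]$. The corresponding expectation in Lemma 2 is the empirical average of $\bar g(x_j)$, where $\bar g$ averages $g$ over its second argument.

Under the product law, $g$ and $\bar g$ have equal means after substituting $X$, because $X$ uses only the earlier letters. The total variation bound applies to all $[0,1]$-valued functions at once, so it does not matter that $X$ depends on the samples and rates. The two empirical averages thus differ by at most $2\Delta\le1/(8\rho^2)$. This is no larger than any margin in Lemma 2, so $\sigma^t$ is typical.

**Ties.** The set of nonzero values $A(w,\sigma)$ with $w\in\mathbb F^{d_0}$ is countable. We can therefore choose $\lambda_1,\dots,\lambda_N$ successively so that $\lambda_kA/(\lambda_lA')$ is irrational whenever $k\ne l$ and $A,A'$ lie in this set.

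All blocks use the same rate, and the ratio of two elements of $\mathbb Z+\frac12$ is rational. So in each step, at most one block has $a\in\mathbb Z+\frac12$. For any sequence of rates, at least $4T$ blocks never meet this exception.

**The bound.** Every block starts with $V=0$. By Lemma 3 and induction, the $4T$ blocks above have $V\le\frac78$ at all times $t\le T$. By (9),

$$
\frac{\|w_t-w^*\|}{\|w^*\|}\ \ge\ \sqrt{\frac45\cdot\frac1{2\pi^2}}\cdot\frac{2\epsilon\rho}{3/2}\ \ge\ \frac{4\epsilon\rho}{15}\ \ge\ \min\Big\{\frac{\kappa\epsilon}{2000},\frac1{50}\Big\}.
$$

The last step uses $\lfloor r\rfloor\ge\frac34r$ for $r\ge3$. ∎

### A.4 Proof of Theorem 2

If $D<700\rho^2$, the probability bound exceeds $1$ and $\frac L2\|w-w^*\|^2$ will do. Otherwise use the losses (5), which form a problem in $\mathcal C(L,\kappa)$ by Lemma 1.

There are countably many triples $(\alpha,w,\sigma)$ with $\alpha\in\mathcal A$ and $w\in\mathbb F^d$. For each of them, at most countably many $\lambda$ give $\alpha\lambda A(w,\sigma)/H\in\mathbb Z+\frac12$. Choose $\lambda\in[0.9L,L]$ outside all these values.

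The hypothesis on $w_0$ gives $V(w_0)=0$. It holds for $w_0=0$ because regularity implies $|w_j^*|\ge(2\rho+1)h_j$.

Under an online rule, the sample $\sigma^t$ is independent of $w_t$. By Lemma 2, the probability that $V(w_t)\le\frac78$ and $\sigma^t$ is not typical for $w_t$ is at most $6q$. Outside the union of these events over $t<T$, Lemma 3 gives $V(w_t)\le\frac78$ for all $t\le T$. The theorem follows from (9), since $2\pi^2<25$. ∎

### A.5 Proof of Proposition 1

Suppose step $t$ changes coordinate $j$, and let $r=\|w_t-w^*\|$. By A1 and A2, the unrounded update has norm at most $\eta r$. The grid spacing and (2) give

$$
\epsilon(|w_j^*|-r)\le\epsilon|w_{t,j}|\le\|w_{t+1}-w_t\|\le2\eta r.
$$

Hence $r\ge\epsilon|w_j^*|/(2\eta+\epsilon)$ and $\|w_{t+1}-w^*\|\ge(1-2\eta)r$. Every iterate equals either $w_0$ or the result of such a step. ∎

### A.6 Proof of Proposition 2

Let $e=w_t-w^*$, $g=\nabla f_{i_t}(w_t)$ and $z=w_t-g/L$. The gradient of a convex $L$-smooth function is cocoercive [12], which with A1 gives $\|g\|^2\le L\langle g,e\rangle$. So $\|z-w^*\|^2\le\|e\|^2-\langle g,e\rangle/L$. By strong convexity,

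$$
\mathbb E\|z-w^*\|^2\le(1-1/\kappa)\,r_t^2.
$$

(a) By (2), $\|Q(z)-w^*\|\le(1+\epsilon)\|z-w^*\|+\epsilon\|w^*\|$. Minkowski's inequality gives

$$
r_{t+1}\le(1+\epsilon)\Big(1-\frac1{2\kappa}\Big)r_t+\epsilon\|w^*\|\le\Big(1-\frac1{4\kappa}\Big)r_t+\epsilon\|w^*\|.
$$

(b) Given $z$, the rounding error has mean zero. Its variance in coordinate $j$ is at most a quarter of the squared grid spacing, and hence at most $\epsilon^2z_j^2$. Since $\|z\|^2\le2\|z-w^*\|^2+2\|w^*\|^2$,

$$
r_{t+1}^2\le(1+2\epsilon^2)\Big(1-\frac1\kappa\Big)r_t^2+2\epsilon^2\|w^*\|^2\le\Big(1-\frac1{2\kappa}\Big)r_t^2+2\epsilon^2\|w^*\|^2.
$$

Iterating the two recursions proves both claims. ∎

### A.7 Proof of Proposition 3

Write $w=(1+\epsilon+x,\ y)$. Every representable $w$ has $|x|\ge\epsilon$. Put $\mu=L/\kappa$, $\lambda=L-\mu$, and

$$
M(x,y)=\max\{c_1|x|,\ c_2-c_3y\},\qquad c_1=\frac{\lambda\epsilon}2,\quad c_2=\frac{\lambda\epsilon^2}4,\quad c_3=\frac{\lambda\epsilon}{2\sqrt\kappa}.
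$$

Let $G(z)=\min_{z'}\{M(z')+\frac\lambda2\|z-z'\|^2\}$ be the Moreau envelope of $M$. It is convex with $\lambda$-Lipschitz gradient, and $\nabla G(z)=g$ exactly when $g\in\partial M(z-g/\lambda)$ [12]. So $f=G+\frac\mu2(x^2+y^2)$ is $L$-smooth and $\mu$-strongly convex.

If $|x|\ge\epsilon$, then $c_1(|x|-c_1/\lambda)\ge c_2$, and so $\nabla G(x,0)=(c_1\operatorname{sgn}x,\,0)$. Thus $\partial_yf$ vanishes at every representable point with $y=0$. Starting from $w_0=0$, the second coordinate stays zero under either rounding mode and any learning rates.

On the other hand, $c_3^2(1/\mu+1/\lambda)=c_2$. Both pieces of $M$ therefore vanish at $(0,\ c_3/\mu+c_3/\lambda)$, which gives $\nabla G(0,c_3/\mu)=(0,-c_3)$. The minimizer of $f$ is at $x=0$ and

$$
y^*=\frac{c_3}\mu=\frac{\epsilon(\kappa-1)}{2\sqrt\kappa}\in\Big[\frac{\sqrt\kappa\,\epsilon}4,\ \frac12\Big].
$$

Since $\|w^*\|\le2$, every iterate satisfies $\|w_t-w^*\|\ge y^*\ge\frac18\sqrt\kappa\,\epsilon\|w^*\|$. ∎
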